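\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The cost in precision of removing the size bound from sum aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sum aggregator that serves multisets of every finite size is shown to need more precision, by an unbounded factor, than aggregators designed for one size. On a countable set, the attainable precisions are classified up to a constant factor. On a metric space of positive lower box dimension, the lower H\"older exponents $\alpha_n$ on multisets of size $n$ must satisfy $\sum_n 1/\alpha_n<\infty$, and this condition is sharp.
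\end{abstract}

\section{Introduction}

The analysis of graph isomorphism networks in \citep[Lemma~5]{xu} rests on a sum aggregator that is injective on multisets of bounded size. \citet{sarkar} removes the bound by encoding the elements as logarithms of primes (see also \citep[Appendix~A.3]{wagstaff}), and obtains the following statement.

\begin{theorem}
\label{thm:source}
For every countable set $\mathcal{X}$, some $f:\mathcal{X}\to\mathbb{R}$ makes $h(X)=\sum_{x\in X}f(x)$ injective on the finite multisets of $\mathcal{X}$.
\end{theorem}

One real coordinate also suffices for networks with analytic non-polynomial activations \citep{amir,bravo}, but these theorems assume exact arithmetic. Several lower bounds are known when the size $n$ is fixed. The output of an approximately injective aggregator must be large \citep{seo}, a sum of differentiable features on $\mathbb{R}^d$ is not bi-Lipschitz \citep{amir}, and smooth activations have lower H\"older exponent at least $n$ in expectation \citep{davidson}. We know of no earlier bound showing that the requirements of different sizes conflict with one another.

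We prove that they do, for every output dimension and with no smoothness assumption, and we give matching constructions. Consider recovering from $h(X)$ the multiplicities of the first $k$ elements of $\mathcal{X}$, where $X$ has size at most $n$. If $f$ may depend on $n$, then $O(\log\binom{k+n}{n})$ bits suffice for all $k$. If one $f$ must serve every $n$, then an overhead factor $O(\omega(\min\{k,n\}))$ is attainable exactly when $\sum_r 1/(r\omega(r))$ converges (Corollary~\ref{cor:price}). Even a logarithmic overhead is therefore too small. This follows from a classification of all attainable precisions (Theorem~\ref{thm:profiles}).

For features in a metric space, the conflict takes the form of a Kraft-type inequality for the lower H\"older exponents (Theorem~\ref{thm:kraft}). Theorem~\ref{thm:holder} then determines the spaces and growth rates for which Theorem~\ref{thm:source} has a H\"older stable version. On the Cantor set, for example, the best exponent for one size is $\Theta(n)$. A single aggregator can have exponents $n(\log n)^{1+\eta}$ for all large $n$, for any $\eta>0$, but it cannot have $O(n\log n\log\log n)$.

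Several tools are borrowed. Blocks of digits separated by gaps appear in the infinite Sidon sequence of \citet{ruzsa}, and linear sketches on doubly exponential ranges of an alphabet appear in \citep{andoni}. Our packing arguments are relatives of the Hamming bound for codes with unequal error protection \citep{masnick}. The Borsuk--Ulam theorem was applied to aggregators by \citet{corso}.

\section{Main results}
\label{sec:main}

Logarithms are to base $2$, $\mathbb{N}=\{1,2,\dots\}$, and $\|\cdot\|$ is the maximum norm. Let $\mathcal{Q}$ be the set of finite multisets of $\mathcal{X}$, and $\mathcal{Q}_n$ the set of those of size at most $n$. We write $h$ for the sum aggregator of $f:\mathcal{X}\to\mathbb{R}^m$, and $u(X)=\sum_{x\in X}u(x)$ for an integer-valued function $u$. There are $2^{H(k,n)}$ multisets of size at most $n$ on $k$ elements, where
\begin{equation}
\label{eq:H}
H(k,n):=\log\binom{k+n}{n}=\sum_{r=1}^n\log\Big(1+\frac kr\Big).
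\end{equation}

Both of our constructions use the next two lemmas, in which $\mathcal{X}$ is any set.

\begin{lemma}
\label{lem:hash}
Let $R\ge0$. For $1\le i\le R$, let $k_i,n_i\in\mathbb{N}$ and let $\mathcal{P}_i$ be a family of $k_i$ disjoint subsets of $\mathcal{X}$. There are $M\in\mathbb{N}$ and $u:\mathcal{X}\to\{0,\dots,M-1\}$ such that
\[
\log M\le R^2+2\sum_{i=1}^R H(k_i,n_i),
\]
and $u(X)\not\equiv u(Y)\pmod M$ whenever, for some $i$, the multisets $X,Y\in\mathcal{Q}_{n_i}$ have different numbers of elements in some member of $\mathcal{P}_i$. The value $u(x)$ depends only on which members of the families contain $x$.
\end{lemma}

\begin{proof}
By Bertrand's postulate, $(a,2^Ra]$ contains at least $R$ primes for every $a\in\mathbb{N}$. We can therefore choose distinct primes $q_i$ with $4^{H(k_i,n_i)}<q_i\le 2^R4^{H(k_i,n_i)}$. Give each member of $\mathcal{P}_i$ an independent uniform residue modulo $q_i$. Let $v_i(x)$ be the residue of the member containing $x$, or $0$ if there is none.

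For $X\in\mathcal{Q}_{n_i}$, the sum $v_i(X)$ depends only on the vector that counts the elements of $X$ in each member of $\mathcal{P}_i$. Distinct count vectors remain distinct modulo $q_i>n_i$, so their sums agree with probability $1/q_i$. There are fewer than $q_i$ pairs of count vectors, so some choice of $v_i$ separates them all. Put $M=\prod_i q_i$, and use the Chinese remainder theorem to define $u$ by $u\equiv v_i\pmod{q_i}$ for all $i$.
\end{proof}

\begin{lemma}
\label{lem:stack}
Let $A\ge2$ be an integer. For $j\ge0$, let $u_j:\mathcal{X}\to\{0,\dots,M_j-1\}$, where $\log M_j\le A2^j$. There is $f:\mathcal{X}\to[0,1]$ with the following properties for every $j$.
\begin{enumerate}[(a)]
\item If $X,Y$ have size at most $2^{A2^j}$ and $u_j(X)\not\equiv u_j(Y)\pmod{M_j}$, then $|h(X)-h(Y)|\ge2^{-6A2^j}$.
\item If $u_i(x)=u_i(y)$ for all $i<j$, then $|f(x)-f(y)|\le2\cdot2^{-2^j}$.
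\end{enumerate}
\end{lemma}

\begin{proof}
Put $N_j=2^{A2^j}$, $D_0=2$ and $D_{j+1}=4N_jM_jD_j$. Then $D_j\ge2^{2^j}$ and $\log D_{j+1}\le1+\sum_{i\le j}3A2^i\le6A2^j$. Define
\[
f(x):=\sum_{i\ge0}\frac{u_i(x)}{M_iD_i}.
\]
The terms with $i\ge j$ have a sum in $[0,2/D_j]$. This gives $0\le f\le1$ and (b).

For (a), expand $D_j(h(X)-h(Y))$. The terms with $i<j$ are integers, because $M_iD_i$ divides $D_j$. The term with $i=j$ is at distance at least $1/M_j$ from $\mathbb{Z}$. The terms with $i>j$ contribute at most $2N_jD_j/D_{j+1}=1/(2M_j)$ in absolute value. Hence $|h(X)-h(Y)|\ge1/(2M_jD_j)\ge1/D_{j+1}$.
\end{proof}

We first treat a countably infinite set, which we identify with $\mathbb{N}$.

\begin{definition}
\label{def:precision}
For $f:\mathbb{N}\to\mathbb{R}^m$, let $\delta_f(k,n)$ be the infimum of $\|h(X)-h(Y)\|$ over all $X,Y\in\mathcal{Q}_n$ in which some $x\le k$ has different multiplicities. With $\mu_f(k):=\max_{x\le k}\|f(x)\|$, the precision of $f$ is
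\[
b_f(k,n):=\log\Big(1+\frac{n\,\mu_f(k)}{\delta_f(k,n)}\Big),
\]
where $b_f(k,n)=\infty$ if $\delta_f(k,n)=0$.
\end{definition}

Thus $b_f(k,n)$ measures how many bits of each coordinate of $h(X)$, counted from the scale $n\mu_f(k)$, determine the multiplicities of $1,\dots,k$. It matters that the other elements of $X$ are unrestricted. If $b_f$ is finite everywhere, then $h$ is injective on $\mathcal{Q}$. The converse fails for $f(x)=\log p_x$, where $p_x$ is the $x$th prime. Indeed, the prime number theorem gives odd primes $q,q'$ with $q'/(2q)$ arbitrarily close to $1$, so $\delta_f(1,2)=0$.

\begin{definition}
A diagram is a set $\lambda\subset\mathbb{N}^2$ closed under decreasing either coordinate. For finite $\lambda$, let $p(\lambda)$ be the number of diagrams contained in $\lambda$, including the empty one. Let $\lambda_r=|\{k:(k,r)\in\lambda\}|$ and $\lambda'_r=|\{n:(r,n)\in\lambda\}|$ be its row and column lengths, let $d=|\{r:(r,r)\in\lambda\}|$, and put
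\[
S(\lambda):=\sum_{r=1}^d\Big[\log\Big(1+\frac{\lambda_r}{r}\Big)+\log\Big(1+\frac{\lambda'_r}{r}\Big)\Big].
\]
\end{definition}

The first theorem says that a budget of $T$ bits can serve a diagram of pairs $(k,n)$ exactly when that diagram has $2^{O(T)}$ subdiagrams, and that one function can do this for all budgets at once.

\begin{theorem}
\label{thm:profiles}
Let $B:\mathbb{N}^2\to[1,\infty]$ be nondecreasing in each variable, and let $\Lambda(T):=\{(k,n):B(k,n)\le T\}$ for $T\ge1$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are $m\in\mathbb{N}$, $f:\mathbb{N}\to\mathbb{R}^m$ and $C\ge1$ with $b_f\le CB$.
\item Every $\Lambda(T)$ is finite, and $\log p(\Lambda(T))=O(T)$.
\item Every $\Lambda(T)$ is finite, and $S(\Lambda(T))=O(T)$.
\item There are $f:\mathbb{N}\to[0,1]$ and $C\ge1$ with $b_f\le CB$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iv) implies (i). Assume (i), put $U=CT$, and let $\lambda\subset\Lambda(T)$ be a nonempty finite diagram. Write $\mu=\|f(1)\|$. For $(k,n)\in\lambda$ we have $b_f(k,n)\le U$, and comparing $\{1\}$ with the empty multiset gives $0<\delta_f(k,n)\le\mu\le\mu_f(k)$. Consequently
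\begin{equation}
\label{eq:ranges}
n\le2^U,\qquad \mu_f(k)\le2^U\mu,\qquad \delta_f(k,n)\ge2^{-U}\mu\qquad\text{for }(k,n)\in\lambda.
\end{equation}
To each diagram $\nu\subset\lambda$ assign the multiset $X_\nu$ of its nonzero row lengths. These multisets are distinct, and $\|h(X_\nu)\|\le2^{2U}\mu$ by \eqref{eq:ranges}.

Take two of them and cancel their common elements. Call the remainders $X$ and $Y$, where $r:=|X|\ge|Y|$ and $X$ comes from $X_\nu$. Since $X$ consists of $r\ge1$ of the numbers $\nu_1\ge\nu_2\ge\cdots$, its least element is at most $\nu_r\le\lambda_r$. That element does not occur in $Y$, so the two sums differ by at least $\delta_f(\lambda_r,r)\ge2^{-U}\mu$. Counting separated points in a cube gives
\[
p(\lambda)\le(1+2^{3U+1})^m\le2^{5mCT}.
\]
An infinite diagram contains finite ones with arbitrarily large $p$, so $\Lambda(T)$ is finite and (ii) follows.

To pass from (ii) to (iii), we show that every finite diagram satisfies
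\begin{equation}
\label{eq:Sp}
S(\lambda)\le4\log p(\lambda).
\end{equation}
Choose integers $0\le c_r\le\lambda_r$ for $r\le d$. At most $r-1$ of them exceed $\lambda_r$, so after sorting they are the row lengths of a subdiagram. Each subdiagram arises at most $d!$ times. As $\lambda_r\ge r$ for $r\le d$, we obtain
\[
p(\lambda)\ge\prod_{r\le d}\frac{\lambda_r}{r}\ge2^{-d}\prod_{r\le d}\Big(1+\frac{\lambda_r}{r}\Big).
\]
Also $p(\lambda)\ge\binom{2d}{d}\ge2^d$, because $\lambda$ contains the $d\times d$ square. Thus the row terms of $S(\lambda)$ sum to at most $2\log p(\lambda)$. The same holds for the column terms, which proves \eqref{eq:Sp}.

Finally assume (iii). Fix $j\ge0$ and let $\lambda=\Lambda(2^j)$. If $\lambda$ is empty, put $M_j=1$ and $u_j=0$. Otherwise, list as $(k_i,n_i)$ the pairs $(\lambda_r,2r)$ and $(2r,\lambda'_r)$, where $r\le d$ is a power of two. Every $(k,n)\in\lambda$ lies coordinatewise below a listed pair. Indeed $\min\{k,n\}\le d$, and if $n\le d$, then the power of two with $r\le n<2r$ satisfies $k\le\lambda_n\le\lambda_r$. The case $k\le d$ is symmetric.

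The numbers $s_r=\log(1+\lambda_r/r)$, $r\le d$, are nonincreasing and at least $1$. By \eqref{eq:H} and the bound $\binom{k+r}{r}\le(e(1+k/r))^r$, each power of two $r\le d$ satisfies
\[
H(\lambda_r,2r)\le2H(\lambda_r,r)\le6rs_r\le12\sum_{r/2<t\le r}s_t.
\]
Adding the corresponding column bounds gives $\sum_iH(k_i,n_i)\le12S(\lambda)$. The number of pairs is $R=2(1+\lfloor\log d\rfloor)$, and $R^2\le9d\le5S(\lambda)$. Apply Lemma~\ref{lem:hash} with $\mathcal{P}_i=\{\{1\},\dots,\{k_i\}\}$ to obtain $u_j$ and $M_j$ with $\log M_j\le29S(\lambda)$.

Choose an integer $A\ge2$ with $29S(\Lambda(2^j))\le A2^j$ for all $j$, and take $f$ from Lemma~\ref{lem:stack}. If $(k,n)\in\lambda=\Lambda(2^j)$, then $\log n\le\log\lambda'_1\le S(\lambda)\le A2^j$. Part (a) of that lemma gives $\delta_f(k,n)\ge2^{-6A2^j}$, and hence $b_f(k,n)\le8A2^j$. When $B(k,n)$ is finite, the least such $j$ has $2^j\le2B(k,n)$. Therefore $b_f\le16AB$.
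\end{proof}

Suppose a size bound $N$ is given. Take $B(k,n)=H(k,N)$ for $n\le N$, and $B(k,n)=\infty$ otherwise. Each $\Lambda(T)$ is then a rectangle, possibly empty, with $\log p(\Lambda(T))\le T$. The proof yields an $f$ with $b_f(k,N)\le CH(k,N)$ for all $k$, where $C$ is an absolute constant. The next statement gives the cost of not knowing $N$.

\begin{corollary}
\label{cor:price}
Let $m\in\mathbb{N}$, and let $\omega:\mathbb{N}\to[1,\infty)$ be nondecreasing. There is $f:\mathbb{N}\to\mathbb{R}^m$ with
\[
b_f(k,n)=O\Big(\omega(\min\{k,n\})\log\binom{k+n}{n}\Big)\quad\text{uniformly in }k,n
\]
if and only if $\sum_{r\ge1}1/(r\omega(r))<\infty$.
\end{corollary}

\begin{proof}
We test condition (iii) for $B(k,n)=\omega(\min\{k,n\})H(k,n)$. The diagram $\lambda=\Lambda(T)$ is finite and symmetric. For $r\le d$ we have $B(\lambda_r,r)\le T<B(\lambda_r+1,r)$, so \eqref{eq:H} gives
\[
\log\Big(1+\frac{\lambda_r}{r}\Big)\le\frac{T}{r\omega(r)}<\log(\lambda_r+2)\le\log\Big(1+\frac{\lambda_r}{r}\Big)+\log(2r).
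\]
The first inequality shows that $S(\Lambda(T))\le2T\sum_r1/(r\omega(r))$. Since $d\to\infty$ as $T\to\infty$, the others show that $\liminf_{T\to\infty}S(\Lambda(T))/T\ge2\sum_{r\le R}1/(r\omega(r))$ for every $R$.
\end{proof}

The same limits govern the update $\tilde h(c,X)=\epsilon f(c)+h(X)$ of a graph isomorphism network. The lower bounds apply for every $\epsilon$ on fixing $c$. For $\epsilon=1/2$, the number $2\tilde h(c,X)$ is the aggregate of one copy of $c$ and two copies of $X$, in which only $c$ has odd multiplicity. So precision $b_f(k,2n+1)$ determines the multiplicities of $1,\dots,k$ in $X\in\mathcal{Q}_n$, and also which of these elements, if any, equals $c$.

We now let $(\mathcal{X},\rho)$ be a nonempty totally bounded metric space, possibly uncountable. Let $\mathcal{N}(t)$ be the least number of sets of diameter at most $t$ that cover it. The lower and upper box dimensions of $\mathcal{X}$ are the lower and upper limits of $\log\mathcal{N}(t)/\log(1/t)$ as $t\to0$.

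\begin{definition}
For multisets $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$, the Wasserstein distance $W(X,Y)$ is the minimum of $\sum_i\rho(x_i,y_{\pi(i)})$ over permutations $\pi$. The lower H\"older exponent $\alpha_n(f)$ is the infimum of those $a>0$ for which some $c>0$ satisfies
\begin{equation}
\label{eq:holder}
\|h(X)-h(Y)\|\ge c\,W(X,Y)^a\quad\text{for all $X,Y$ of size $n$}.
\end{equation}
If there is no such $a$, then $\alpha_n(f)=\infty$.
\end{definition}

Since $\mathcal{X}$ is bounded, every $a>\alpha_n(f)$ is admissible in \eqref{eq:holder}. Adding a common point to $X$ and $Y$ changes neither $h(X)-h(Y)$ nor, by the triangle inequality, $W(X,Y)$. Hence $\alpha_n(f)$ is nondecreasing in $n$.

\begin{theorem}
\label{thm:kraft}
If $\mathcal{X}$ has lower box dimension at least $s>0$, then every bounded $f:\mathcal{X}\to\mathbb{R}^m$ satisfies
\[
\sum_{n=1}^\infty\frac1{\alpha_n(f)}\le\frac ms.
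\]
\end{theorem}

\begin{proof}
Fix $n$ with $\alpha_n(f)<\infty$, real numbers $a_r>\alpha_r(f)$ for $r\le n$, and $0<\sigma<s$. For small $\eta>0$, put $t_r=\eta^{1/a_r}$, and let $P_r$ be a maximal set of points at mutual distances at least $t_r$. Then $|P_r|\ge\mathcal{N}(2t_r)\ge t_r^{-\sigma}$.

We thin these sets so that they avoid one another. For $r=n,n-1,\dots,1$, split the current $P_r$ into $r$ parts, each of size at least $\lfloor|P_r|/r\rfloor$. The open $(t_r/2)$-neighborhoods of the parts are disjoint. For each $i<r$, at most one of them contains more than half of the current $P_i$. So there is a part $E_r$ whose neighborhood contains at most half of every $P_i$ with $i<r$. Delete that neighborhood from those $P_i$ and continue. At the end $|E_r|\ge\lfloor2^{-n}t_r^{-\sigma}/n\rfloor$, and $E_r$ is at distance at least $t_r/2$ from each $E_i$ with $i<r$.

Take distinct tuples $(x_i)$ and $(y_i)$ in $E_1\times\dots\times E_n$, and let $r$ be the last index at which they differ. The point $x_r$ is at distance at least $t_r/2$ from each of $y_1,\dots,y_r$. Applying \eqref{eq:holder} to $\{x_1,\dots,x_r\}$ and $\{y_1,\dots,y_r\}$ gives
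\[
\Big\|\sum_{i\le n}f(x_i)-\sum_{i\le n}f(y_i)\Big\|\ge c_r(t_r/2)^{a_r}\ge c\eta,
\]
with $c>0$ independent of $\eta$. All these sums lie in a fixed cube, so $\prod_r|E_r|=O(\eta^{-m})$. Letting $\eta\to0$ yields $\sigma\sum_{r\le n}1/a_r\le m$. Now let $a_r\downarrow\alpha_r(f)$ and $\sigma\uparrow s$, and take the supremum over $n$.
\end{proof}

The converse needs a geometric condition, which turns out to be necessary as well.

\begin{definition}
A $t$-chain is a finite sequence in $\mathcal{X}$ whose consecutive points are at distance at most $t$. We call $\mathcal{X}$ H\"older disconnected if there are $K,\theta>0$ such that, for all $t>0$, the endpoints of every $t$-chain are at distance at most $Kt^\theta$.
\end{definition}

Examples are the middle-thirds Cantor set, with $\theta=1$, and the countable set $\{1/k:k\in\mathbb{N}\}$, with $\theta=1/2$. Their box dimensions are $1/\log3$ and $1/2$.

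\begin{theorem}
\label{thm:holder}
Suppose $\mathcal{X}$ has positive lower box dimension and finite upper box dimension. For a nondecreasing sequence of positive reals $(a_n)$, the following are equivalent.
\begin{enumerate}[(i)]
\item For some $m$, there is a Lipschitz $f:\mathcal{X}\to\mathbb{R}^m$ with $\alpha_n(f)\le a_n$ for all large $n$.
\item $\mathcal{X}$ is H\"older disconnected and $\sum_n1/a_n<\infty$.
\item There is a Lipschitz $f:\mathcal{X}\to[0,1]$ such that $h$ is injective on $\mathcal{Q}$ and $\alpha_n(f)\le a_n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i), with Lipschitz constant $L$. The series converges by Theorem~\ref{thm:kraft}. Fix $n>m$, $a\ge1$ and $c>0$ for which \eqref{eq:holder} holds. Consider a $t$-chain starting at $z_0$, and write the distance between its endpoints as $2n\ell$. We claim that
\begin{equation}
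\label{eq:chain}
\ell<4t\qquad\text{or}\qquad c(\ell/2)^a\le2nLt.
\end{equation}
As $\mathcal{X}$ is bounded, this gives H\"older disconnectedness with $\theta=1/a$.

Suppose $\ell\ge4t$, and put $\psi(z)=\rho(z_0,z)$. For $1\le i\le n$, take the first point of the chain with $\psi>(2i-1)\ell$ and the last earlier point with $\psi\le(2i-2)\ell$. Let $Z_i$ be the subchain strictly between them. On $Z_i$ we have $(2i-2)\ell<\psi\le(2i-1)\ell$, and $\psi$ changes by at most $t$ at each step of the chain. So the endpoints of $Z_i$ are at least $\ell-2t\ge\ell/2$ apart, and different subchains are at least $\ell$ apart.

Let $\gamma_i:[-1,1]\to\mathbb{R}^m$ be a polygonal path through the values of $f$ along $Z_i$, in order. By the Borsuk--Ulam theorem, a continuous map from the boundary of $[-1,1]^n$ to $\mathbb{R}^m$, with $m<n$, agrees at some pair of antipodal points. Hence there is $\tau$ with $\|\tau\|=1$ and $\sum_i\gamma_i(\tau_i)=\sum_i\gamma_i(-\tau_i)$. Choose $x_i,y_i\in Z_i$ whose images under $f$ are within $Lt$ of $\gamma_i(\tau_i)$ and $\gamma_i(-\tau_i)$, taking the two endpoints of $Z_i$ when $|\tau_i|=1$. The resulting multisets satisfy $\|h(X)-h(Y)\|\le2nLt$. For an index with $|\tau_i|=1$, the point $x_i$ is at distance at least $\ell/2$ from every element of $Y$, so $W(X,Y)\ge\ell/2$. This proves \eqref{eq:chain}, and hence (ii).

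Now assume (ii). By dominated convergence, choose $n_1<n_2<\cdots$ such that $\sum_n\min\{1/a_n,1/a_{n_l}\}\le2^{-l}$, and put $w_n=\sum_{l\ge1}\min\{1/a_n,1/a_{n_l}\}$. Then $(w_n)$ is positive and nonincreasing, $\sum_nw_n\le1$, and $a_nw_n\ge|\{l:n_l\le n\}|\to\infty$.

Call a power of two $r$ \emph{active at stage} $j\ge0$ if $r\le2^j$ and $2^jw_r\ge1$. For such $r$, put $t_{j,r}=2^{-2^jw_r}\le1/2$, and let $\mathcal{P}_{j,r}$ be the partition of $\mathcal{X}$ into classes of points joined by $t_{j,r}$-chains. It has at most $\mathcal{N}(t_{j,r})$ members, each of diameter at most $Kt_{j,r}^\theta$. Finiteness of the upper box dimension gives a constant $C_1$ with $\log(1+\mathcal{N}(t))\le C_1\log(1/t)$ for $t\le1/2$. Thus \eqref{eq:H} implies
\[
H(|\mathcal{P}_{j,r}|,2r)\le2C_12^j\,rw_r.
\]
Since $(w_n)$ is nonincreasing, the sum of $rw_r$ over all powers of two is at most $2$. Apply Lemma~\ref{lem:hash} to the partitions active at stage $j$, with size bounds $2r$. We obtain $u_j$ and $M_j$ with
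\[
\log M_j\le(j+1)^2+8C_12^j\le A2^j,\qquad A:=\lceil3+8C_1\rceil.
\]
Let $f$ be given by Lemma~\ref{lem:stack}. If $f(x)\ne f(y)$, let $j$ be the first index with $u_j(x)\ne u_j(y)$. Some $\mathcal{P}_{j,r}$ separates $x$ from $y$, so $\rho(x,y)>t_{j,r}\ge2^{-2^j}$. Part (b) of the lemma shows that $f$ is $2$-Lipschitz.

Fix $n$, let $r$ be the power of two with $r\le n<2r$, and let $j_0$ be the first stage at which $r$ is active. For $j\ge j_0$ we have $n<2^{j+1}\le2^{A2^j}$. So if $X,Y\in\mathcal{Q}_n$ have different numbers of elements in some member of $\mathcal{P}_{j,r}$, then part (a) gives
\begin{equation}
\label{eq:gap}
|h(X)-h(Y)|\ge2^{-6A2^j}.
\end{equation}
In particular, $h$ separates multisets of different sizes.

Let $X\ne Y$ both have size $n$, and take the least $j\ge j_0$ with $nKt_{j,r}^\theta<W(X,Y)$. The elements of $X$ and $Y$ cannot be matched within the classes of $\mathcal{P}_{j,r}$, so \eqref{eq:gap} holds. If $j=j_0$, its right side is a positive constant independent of $X$ and $Y$. If $j>j_0$, then $W(X,Y)\le nK2^{-\theta2^{j-1}w_r}$, and therefore
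\[
|h(X)-h(Y)|\ge\Big(\frac{W(X,Y)}{nK}\Big)^{12A/(\theta w_r)}.
\]
It follows that $h$ is injective on $\mathcal{Q}$ and that $\alpha_n(f)\le12A/(\theta w_n)=o(a_n)$, which proves (iii).
\end{proof}

For a single size $N$ on such a H\"older disconnected space, run the last construction with $w_r=1/N$ for $r\le N$ and $w_r=0$ otherwise. It gives a Lipschitz $f$ with $\alpha_N(f)\le12AN/\theta$, where $A$ and $\theta$ depend only on $\mathcal{X}$. Theorem~\ref{thm:kraft} and monotonicity give $\alpha_N(f)\ge Ns/m$ for every bounded $f$. At a fixed output dimension, the best exponent is thus of order $N$ for each size separately, while each individual $f$ has $\alpha_n(f)>n\log n\log\log n$ for infinitely many $n$.

\end{document}
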